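# Channel Capacity and the Curse of Complexity in Idempotent Stochastic Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Idempotent distributed dynamic programming writes the value function of a stochastic control problem as a minimum of quadratic forms. With $N^w$ noise values and $T$ steps, the logarithm of the number of forms grows like $(N^w)^T$. We determine how much of this growth survives pruning to a fixed accuracy. We treat finite control sets, quadratic costs, and linear or affine dynamics with independent random coefficients, normalized in mean square. The base $N^w$ is replaced by $e^C$, where $C$ is a channel capacity of the random coefficient matrix. For each finite noise model this rate is exact in the worst case, when the dimension and the number of control sequences are at most $e^{T^2}$. Discarding near-duplicates attains it. For arbitrary noise of bounded Rényi capacity, the number of forms is polynomial in the dimension once the horizon, control sets and accuracy are fixed. For partially observed problems with a finite sensor, the corresponding rate is the Shannon capacity of the sensor.

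## 1 Introduction

Idempotent methods for switched linear-quadratic control propagate a list of quadratic forms in place of a grid. Each form costs only a polynomial in the state dimension, but the list grows. This is known as the curse of complexity. For deterministic problems the growth is exponential in the number of steps, and convergence rates are available [15], [20].

McEneaney [16] carried the approach over to stochastic control by means of the min-plus distributive property. The forms are then indexed by strategies. With $M$ controls and $N^w$ noise values, a list of length $N$ becomes one of length $MN^{N^w}$ in a single step, and continuous noise makes it infinite. The method therefore depends on pruning, and the error analysis was left open in [16].

Later work developed continuous-time and sampling versions [17], [2], and proved asymptotic convergence for related schemes [1]. Gaubert, McEneaney and Qu [12] showed that, in fixed dimension $n$, approximating a smooth nondegenerate function by forms with a common Hessian takes order $\varepsilon^{-n/2}$ forms as $\varepsilon\to0$. These results do not say how large a pruned stochastic expansion must be at fixed accuracy in high dimension.

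We show that the answer depends on how much the noise reveals about the direction of the state. Let $A$ be a random matrix on a finite probability space, with $\mathbf E A^\top A=I$. Let $C(A)$ be the largest mean drop in the entropy of a normalized covariance matrix $\rho$ under $\rho\mapsto A\rho A^\top$; see (4). Consider the problems in which each step applies $A\otimes I$ followed by a contraction, and in which the dimension and the number of control sequences are at most $e^{T^2}$. Our main result, Theorem 5.3, says that at any fixed accuracy $\varepsilon\le1/10$ the worst-case number of quadratics needed is

$$\exp\big(e^{C(A)T+o(T)}\big).$$

The lower bound allows arbitrary quadratics. The upper bound is attained by the recursion of [16] with near-duplicates removed.

That upper bound follows from a nonasymptotic estimate, Theorem 4.1, which holds for any noise of bounded Rényi capacity and does not involve the number of noise values. It is polynomial in the dimension for fixed horizon, control sets and accuracy. Some hypothesis of this kind is needed: under a mean-square bound alone, exponentially many forms in the dimension can be necessary.

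Several ingredients come from elsewhere. The entropy drop is Groenewold's information gain [13], and its maximum is the purification capacity studied by Jacobs [14]. Winter [24] and Berta, Renes and Wilde [4] identified these quantities as the communication cost of simulating repeated quantum measurements. Cooney, Mosonyi and Wilde [8] used Rényi capacities to analyze adaptive protocols. We also use Maurey's sampling argument [19], in a matrix form like that of [5], and typical subspaces [21]. To our knowledge, the connection with the size of a value function is new. It requires one approximation that serves all strategies at once, and a matching control problem for every finite noise model.

All control sets here are finite, as in the explicit algorithm of [16]. We do not treat continuum-valued controls or time-discretization error.

Section 2 defines the problem. Section 3 introduces the capacities and proves a truncation property, from which Section 4 derives the size bound and the algorithm. Section 5 proves that the rate is exact for quadratic forms, and Section 6 does the same for affine forms. Section 7 gives examples.

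## 2 Problem Definition and Min-Plus Expansion

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the Frobenius norm. Logarithms are natural. Consider

$$\xi_{t+1}=A_t^{\mu_t}(w_t)\,\xi_t\quad(0\le t<T),\qquad \xi_0=x\in\mathbb R^n,\tag{1}$$

$$V(x)=\inf_\mu\ \mathbf E\sum_{t=0}^{T}\xi_t^\top Q_t^{\mu_t}\xi_t .\tag{2}$$

The $w_t$ are independent, with laws $p_t$ on a Polish space $W$. The $A_t^m$ are measurable and the $Q_t^m$ are symmetric. The control $\mu_t$ is a measurable function of $w_0,\dots,w_{t-1}$ with values in a finite set $\mathcal M_t$. The dimension of $\xi_t$ may vary with $t$, and $n$ always denotes the initial dimension. Put

$$K\doteq\prod_{t=0}^T\#\mathcal M_t ,$$

which is the number of forms generated in the absence of noise.

This covers the problems of [16, Section 5] with finite control and terminal index sets. One appends a constant coordinate to the state, averages the running cost over $w_t$, and lets $\mu_T$ select the terminal form.

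We assume that, for all $t$ and $m$,

$$\mathbf E\big[A_t^m(w_t)^\top A_t^m(w_t)\big]\preceq I,\tag{A.1}$$

$$\|Q_t^m\|\le\beta_t,\quad\text{where }\textstyle\sum_{t=0}^T\beta_t\le1.\tag{A.2}$$

If the coefficients have finite second moments, both conditions can be arranged by rescaling the states and the payoff. Errors are then relative to the a priori mean-square bound on the payoff.

For a control sequence $\sigma$ and a noise path $\omega$, let

$$\Phi_t(\sigma,\omega)\doteq A_{t-1}^{\sigma_{t-1}}(w_{t-1})\cdots A_0^{\sigma_0}(w_0),\qquad\Phi_0\doteq I.$$

For any function $F(\sigma,\omega)$ and strategy $\mu$, we write $F^\mu(\omega)\doteq F(\mu(\omega),\omega)$. By (A.1), $\mathbf E|\Phi_t^\mu x|^2\le|x|^2$. The min-plus expansion is

$$V(x)=\inf_{P\in\mathcal P}x^\top Px,\qquad \mathcal P\doteq\{P^\mu\}_\mu,\qquad P^\mu\doteq\mathbf E\sum_{t=0}^T(\Phi_t^\mu)^\top Q_t^{\mu_t}\Phi_t^\mu .$$

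Let $\mathcal P_t$ be the corresponding set for the problem started at time $t$. For finite $W$, the distributed dynamic programming principle of [16] reads

$$\mathcal P_t=\bigcup_{m\in\mathcal M_t}\Big\{Q_t^m+\sum_{w}p_t(w)A_t^m(w)^\top P_wA_t^m(w)\ :\ P_w\in\mathcal P_{t+1}\Big\}.\tag{3}$$

We use two measures of size.

- $N(\varepsilon)$ is the least number of polynomials $q_j$ of degree at most two such that $|\min_jq_j(x)-V(x)|\le\varepsilon(1+|x|^2)$ on $\mathbb R^n$.
- $\overline N(\varepsilon)$ is the largest number of elements of $\mathcal P$ at pairwise distances greater than $\varepsilon$.

Every element of $\mathcal P$ lies within $\varepsilon$ of a maximal separated subset. The minimum of the forms in that subset lies between $V$ and $V+\varepsilon|x|^2$. Hence $N(\varepsilon)\le\overline N(\varepsilon)$.

## 3 Capacity and a Truncation Property

A density matrix is a positive semidefinite matrix of trace one. Its entropy is $H(\rho)=-\operatorname{tr}\rho\log\rho$. A *finite noise model* is a random $d\times d$ matrix $A(w)$ on a finite set $W$ with $\mathbf EA^\top A=I$. Given a density matrix $\rho$, write

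$$A(w)\rho A(w)^\top=\lambda_w\rho_w,$$

with $\lambda_w\ge0$ and $\rho_w$ a density matrix. Then $\mathbf E\lambda_w=1$. The *capacity* of the model is

$$C(A)\doteq\max_\rho\gamma(\rho),\qquad\gamma(\rho)\doteq H(\rho)-\mathbf E[\lambda_wH(\rho_w)].\tag{4}$$

Taking $\rho$ of rank one shows that $C(A)\ge0$.

We also need a Rényi version, defined for any random matrix. For $\alpha>1$ and $\rho\succeq0$, put

$$f_\alpha(B,\rho)\doteq\operatorname{tr}\big[(B\rho^{1/\alpha}B^\top)^\alpha\big],$$

$$C_\alpha(A)\doteq\inf_r\sup_\rho\frac1{\alpha-1}\log\mathbf E\big[r(w)^{1-\alpha}f_\alpha(A(w),\rho)\big].\tag{5}$$

In (5), $\rho$ ranges over density matrices and $r$ over positive functions with $\mathbf Er=1$.

We use four published results.

**(F1)** (Epstein [10]; see [6, Theorem 1.1].) The function $f_\alpha(B,\cdot)$ is concave on the positive semidefinite cone. It is homogeneous of degree one, so $\sum_if_\alpha(B,\rho_i)\le f_\alpha(B,\sum_i\rho_i)$.

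**(F2)** (Araki–Lieb–Thirring [3].) One has $f_\alpha(B,\rho)\le\operatorname{tr}[(B^\top B)^\alpha\rho]$.

**(F3)** (Fan [11].) Let $X$ be compact and convex, and let $Y$ be convex. If $e:X\times Y\to\mathbb R$ is convex and lower semicontinuous on $X$ and concave on $Y$, then $\min_X\sup_Ye=\sup_Y\min_Xe$.

**(F4)** (Matrix Bernstein inequality [23].) Let $X_j$ be finitely many independent, centered, symmetric $n\times n$ random matrices, with $\|X_j\|\le L$ and $\|\sum_j\mathbf EX_j^2\|\le v$. Then

$$\mathbf P\Big(\Big\|\sum_jX_j\Big\|\ge s\Big)\le2n\exp\Big(-\frac{s^2}{2v+2Ls/3}\Big).$$

**Lemma 3.1**

(a) *For every $r$ as in (5), $C_\alpha(A)\le(\alpha-1)^{-1}\log\|\mathbf E[r^{1-\alpha}(A^\top A)^\alpha]\|$. If $\mathbf EA^\top A\preceq I$, then $C_\alpha(A)\le\log\mathbf E\|A\|^2$.*

(b) *If $\|U(w)\|\le1$ for all $w$, then $C_\alpha(U(A\otimes I))\le C_\alpha(A)$.*

(c) *For a finite noise model, $\gamma$ is concave and $\limsup_{\alpha\downarrow1}C_\alpha(A)\le C(A)$.*

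PROOF. The first bound in (a) follows from (F2). For the second, take $r$ proportional to $\|A\|^2+\delta$. Then $r^{1-\alpha}(A^\top A)^\alpha\preceq(\mathbf E\|A\|^2+\delta)^{\alpha-1}A^\top A$, and we let $\delta\downarrow0$.

For (b), multiplication by $U$ does not increase singular values, so we may take $U=I$. Let the identity factor have size $k$. The function $f_\alpha(A\otimes I,\cdot)$ is invariant under conjugation by $I\otimes O$, for $O$ a signed permutation matrix. Averaging $\rho$ over these conjugations gives $\rho'\otimes I/k$, where $\rho'$ is the partial trace of $\rho$. By (F1),

$$f_\alpha(A\otimes I,\rho)\le f_\alpha(A\otimes I,\rho'\otimes I/k)=f_\alpha(A,\rho').$$

For (c), fix $r$ and put $S=\rho^{1/\alpha}/\operatorname{tr}\rho^{1/\alpha}$. The logarithm in (5) equals

$$\log\mathbf E\big[r^{1-\alpha}\operatorname{tr}(ASA^\top)^\alpha\big]-\log\operatorname{tr}S^\alpha .$$

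Regard this as a function of $\alpha\in[1,2]$ with the density matrix $S$ held fixed. It vanishes at $\alpha=1$, and its derivative there is $\Delta(S,r)$, where

$$\Delta(\rho,r)\doteq\gamma(\rho)+\mathbf E\big[\lambda_w\log(\lambda_w/r(w))\big].$$

Its second derivative is bounded uniformly in $S$. Indeed, $s^\alpha|\log s|^j$ is bounded on bounded intervals for $j\le2$, and both arguments of the logarithms are bounded away from zero.

Now $S\to\rho$ uniformly as $\alpha\downarrow1$, and $\Delta(\cdot,r)$ is continuous. So the expression optimized in (5) converges to $\Delta(\rho,r)$ uniformly in $\rho$. By (F1) this limit is concave in $\rho$. It is convex in $r$, and $\inf_r\Delta(\rho,r)=\gamma(\rho)$. Thus $\gamma$ is concave, and (F3) applied to $-\Delta$ gives

$$\limsup_{\alpha\downarrow1}C_\alpha(A)\le\inf_r\max_\rho\Delta(\rho,r)=\max_\rho\gamma(\rho).\qquad\square$$

The next lemma is a variant of the comparison between smooth max-relative entropy and Rényi divergence (cf. [22]). We prove it in the form needed.

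**Lemma 3.2** *Let $\Phi$ be a matrix, $\rho\succeq0$ and $\tau>0$. There is a matrix $F$, depending measurably on $(\Phi,\rho)$, such that*

$$\|F\|\le4\tau,\qquad\|(\Phi-F)\rho^{1/2}\|_2^2\le\tau^{2-2\alpha}f_\alpha(\Phi,\rho).$$

PROOF. Let $R=\rho^{1/(2\alpha)}$ and $X=\Phi R$, so that $f_\alpha(\Phi,\rho)=\operatorname{tr}(XX^\top)^\alpha$. For $i,j\in\mathbb Z$, let $E_i$ be the spectral projection of $(XX^\top)^{1/2}$ for $[\tau2^i,\tau2^{i+1})$, and let $\Pi_j$ be that of $R$ for $[2^j,2^{j+1})$. Set

$$F=\sum_{i\le j}E_i\Phi\Pi_j .$$

Inverting $R$ on the range of $\Pi_j$ gives $\|E_i\Phi\Pi_j\|\le\tau2^{i+1-j}$. For fixed $l=j-i$, these blocks have mutually orthogonal row spaces and mutually orthogonal column spaces. Their sum therefore has norm at most $\tau2^{1-l}$. Summing over $l\ge0$ gives $\|F\|\le4\tau$.

Next, $(\Phi-F)\rho^{1/2}=\sum_{i>j}E_iX\Pi_jR^{\alpha-1}$. The terms are orthogonal in the Frobenius inner product, and $\|\Pi_jR^{\alpha-1}\|\le2^{i(\alpha-1)}$ when $i>j$. Hence

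$$\|(\Phi-F)\rho^{1/2}\|_2^2\le\sum_i2^{i(2\alpha-2)}\|E_iX\|_2^2\le\tau^{2-2\alpha}\operatorname{tr}(XX^\top)^\alpha.\qquad\square$$

We now truncate the transition matrices. For the counting argument it is essential that the truncation depend on neither the strategy nor the initial state.

**Theorem 3.3** *Assume (A.1), and suppose that $\mathbf Ef_\alpha(A_t^m(w_t),\rho)\le\kappa\operatorname{tr}\rho$ for all $t$, $m$ and $\rho\succeq0$. For each $t\le T$ and $\tau>0$, there is a measurable $F_t(\sigma,\omega)$ with $\|F_t\|\le4\tau$ such that*

$$\mathbf E|(\Phi_t^\mu-F_t^\mu)x|^2\le\tau^{2-2\alpha}\kappa^t|x|^2\qquad\text{for all }\mu\text{ and }x.\tag{6}$$

PROOF. First fix finitely many strategies $\mu^l$, unit vectors $x_l$, and weights $\theta_l\ge0$ of sum one. For a control sequence $\sigma$ of length $s$, define the random matrix

$$\rho_\sigma=\sum_l\theta_l\,x_lx_l^\top\,\mathbf 1\{(\mu^l_0,\dots,\mu^l_{s-1})=\sigma\}.$$

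Put $Z_s=\sum_{|\sigma|=s}\mathbf Ef_\alpha(\Phi_s(\sigma),\rho_\sigma)$, so that $Z_0=1$.

For any $\Phi$ and $\rho$ one has $f_\alpha(A\Phi,\rho)=f_\alpha(A,\rho')$, where $\rho'=(\Phi\rho^{1/\alpha}\Phi^\top)^\alpha$ has trace $f_\alpha(\Phi,\rho)$. Both $\Phi_s(\sigma)$ and $\rho_{\sigma m}$ are functions of $w_0,\dots,w_{s-1}$. Integrating over $w_s$ gives

$$Z_{s+1}\le\kappa\sum_{|\sigma|=s}\mathbf E\sum_mf_\alpha(\Phi_s(\sigma),\rho_{\sigma m})\le\kappa Z_s .$$

The last step uses (F1) and $\sum_m\rho_{\sigma m}=\rho_\sigma$. Thus $Z_t\le\kappa^t$.

Apply Lemma 3.2 to each pair $(\Phi_t(\sigma,\omega),\rho_\sigma(\omega))$. This gives a function $F$ with $\|F\|\le4\tau$ and

$$\sum_l\theta_l\,\mathbf E|(\Phi_t^{\mu^l}-F^{\mu^l})x_l|^2=\sum_{|\sigma|=t}\mathbf E\|(\Phi_t(\sigma)-F(\sigma))\rho_\sigma^{1/2}\|_2^2\le\tau^{2-2\alpha}\kappa^t.\tag{7}$$

The functions $F$ bounded by $4\tau$ form a convex, weakly compact subset of $L^2$. The left side of (7) is convex and norm-continuous in $F$, hence weakly lower semicontinuous. It is affine in the finitely supported distribution $\theta$ on pairs $(\mu,x)$. By (F3), a single $F$ satisfies the bound in (7) for every $\theta$. Point masses give (6). $\square$

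## 4 Pruned Distributed Dynamic Programming

We can now bound the size of the expansion. The effect of the noise is to raise the deterministic size $K$ to a power governed by the capacity.

**Theorem 4.1** *Assume (A.1) and (A.2). Let $\alpha>1$ and $c\ge0$ satisfy $C_\alpha(A_t^m)\le c$ for all $t$ and $m$. Then, for $0<\varepsilon\le1$,*

$$\log\overline N(\varepsilon)\le\log2+132\,(8/\varepsilon)^{2\alpha/(\alpha-1)}\,e^{cT}\log K\,\log(4n).\tag{8}$$

PROOF. We begin with a change of measure. Fix $\kappa>e^{(\alpha-1)c}$, and choose densities $r_t^m$ such that $\mathbf E[(r_t^m)^{1-\alpha}f_\alpha(A_t^m,\rho)]\le\kappa\operatorname{tr}\rho$ for all $\rho\succeq0$. Replace $w_t$ by a family $(w_t^m)_m$ of independent variables with laws $r_t^mp_t$. Replace $A_t^m(w_t)$ by

$$A_t^m(w_t^m)\big/\sqrt{r_t^m(w_t^m)} .$$

Expectations of the form $\mathbf E[A^\top P(w)A]$ are unchanged. Hence (A.1) persists, and an old strategy yields the same matrix $P^\mu$ if it reads $w_t^{\mu_t}$ in place of $w_t$. So the new set $\mathcal P$ contains the old one. It suffices to treat the new problem, which satisfies the hypothesis of Theorem 3.3.

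Put $\eta=\varepsilon/8$, and choose $\tau$ so that $\tau^{2-2\alpha}\kappa^T=\eta^2$. With the $F_t$ of Theorem 3.3, define

$$Y(\sigma,\omega)=\sum_{t=0}^TF_t(\sigma,\omega)^\top Q_t^{\sigma_t}F_t(\sigma,\omega).$$

Let $|x|=1$. Since $\kappa\ge1$, (6) shows that $F_t^\mu x$ is within $\eta$ of $\Phi_t^\mu x$ in $L^2$. In particular its $L^2$ norm is at most $1+\eta$. By (A.2) and the Cauchy–Schwarz inequality,

$$\|\mathbf EY^\mu-P^\mu\|\le\eta(2+\eta)\le3\eta .$$

Also $|Y^\mu x|\le4\tau\sum_t\beta_t|F_t^\mu x|$. Therefore $\|Y^\mu\|\le16\tau^2$ and $\|\mathbf E(Y^\mu)^2\|\le64\tau^2$.

Draw $k=\lceil131\,\tau^2\eta^{-2}\log(4n)\rceil$ independent noise paths $\omega^1,\dots,\omega^k$, and let

$$\widehat P^\mu=\frac1k\sum_{j=1}^kY(\mu(\omega^j),\omega^j).$$

Apply (F4) with $L=32\tau^2$, $v=64k\tau^2$ and $s=k\eta$. For each $\mu$, with probability at least $1/2$,

$$\|\widehat P^\mu-P^\mu\|\le4\eta=\varepsilon/2.\tag{9}$$

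Now take $N$ strategies whose matrices are at pairwise distances greater than $\varepsilon$. For some choice of the paths, (9) holds for at least $N/2$ of them, and their matrices $\widehat P^\mu$ are then distinct. Once the paths are fixed, $\widehat P^\mu$ is determined by $k$ control sequences. Hence $N\le2K^k$.

Finally, $\tau^2\eta^{-2}=\kappa^{T/(\alpha-1)}\eta^{-2\alpha/(\alpha-1)}\ge1$, so $k\le132\,\tau^2\eta^{-2}\log(4n)$. Letting $\kappa\downarrow e^{(\alpha-1)c}$ proves (8). $\square$

Let $\Gamma\ge1$ be an upper bound for all the $\mathbf E\|A_t^m\|^2$. By Lemma 3.1(a) we may take $c=\log\Gamma$ and let $\alpha\to\infty$. This gives

$$\log\overline N(\varepsilon)\le\log2+8448\,\varepsilon^{-2}\,\Gamma^T\log K\,\log(4n).\tag{10}$$

In particular, suppose the coefficients are bounded independently of $n$, and that $T$, $K$ and $\varepsilon$ are fixed. Then polynomially many forms suffice, whatever the noise distribution.

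We turn to the algorithm. Suppose that $\#W=N^w<\infty$, that $\#\mathcal M_t\le M$, and that all states lie in $\mathbb R^n$. To *thin* a list at tolerance $\delta$, scan it and keep a matrix only if it is farther than $\delta$ from all those already kept. Put

$$\ell=\lceil\log_2N^w\rceil,\qquad\delta=\frac{\varepsilon}{(T+1)(\Gamma\ell+1)}.$$

Let $\mathcal L_T$ be the list of the $Q_T^m$, thinned at tolerance $\delta$. Given $\mathcal L_{t+1}$, evaluate (3) in stages, as in incremental pruning [7].

1. For each $m$, place the points of $W$ at the leaves of a binary tree of depth $\ell$. Give leaf $w$ the list $\{p_t(w)A_t^m(w)^\top PA_t^m(w):P\in\mathcal L_{t+1}\}$.
2. At an internal node with leaf set $W'$, form all sums of one matrix from each child. Thin at tolerance $\delta g(W')$, where $g(W')=\sum_{w\in W'}p_t(w)\|A_t^m(w)\|^2$.
3. Add $Q_t^m$ to the matrices at the root. Take the union over $m$, and thin at tolerance $\delta$ to obtain $\mathcal L_t$.

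**Theorem 4.2** *In this setting, assume the hypotheses of Theorem 4.1. Let $\log\mathcal N$ be the right side of (8) with $\delta$ in place of $\varepsilon$. Then every thinned list has at most $\mathcal N$ elements, and*

$$V(x)\le\min_{P\in\mathcal L_0}x^\top Px\le V(x)+\varepsilon|x|^2\qquad\forall x\in\mathbb R^n.$$

*The algorithm uses $O(TMN^w\mathcal N^3)$ sums, products and norm evaluations of $n\times n$ matrices.*

PROOF. By (3), $\mathcal L_t\subset\mathcal P_t$. Theorem 4.1, applied from time $t$, gives $\#\mathcal L_t\le\mathcal N$.

Consider an internal node. If $g(W')=0$, its list is $\{0\}$. Otherwise divide its list by $g(W')$. The result is a $\delta$-separated subset of the expansion of a modified problem started at time $t$. The first step of that problem has one control, no cost, and coefficient $\mathbf 1_{W'}A_t^m/\sqrt{g(W')}$. The squared norm of this coefficient has mean one, so it satisfies (A.1) and has $C_\alpha\le0$. Theorem 4.1 applies again.

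Suppose that every element of $\mathcal P_{t+1}$ is within $e$ of $\mathcal L_{t+1}$. By (A.1), replacing each $P_w$ in (3) by such a neighbor changes the sum by at most $e$. Each level of the tree adds an error of at most $\delta\Gamma$, and Step 3 adds at most $\delta$. The total error at time zero is therefore at most $\varepsilon$.

Each internal node compares at most $\mathcal N^2$ candidates with at most $\mathcal N$ retained matrices. This gives the operation count. $\square$

## 5 Quadratic Forms

Fix a finite noise model $A$. We say that a problem satisfying (A.2) is *driven by $A$* if every $w_t$ has the law of $w$, all states lie in $\mathbb R^n$, and

$$A_t^m(w)=U_t^m(w)\,(A(w)\otimes I),\qquad\|U_t^m(w)\|\le1 .$$

We will show that the factor $e^{cT}$ in (8) is sharp in this class. The first lemma shows that many forms are needed if the dynamics compress a large space into a small one with little loss in mean square. The second shows that $A$ can compress at rate $C(A)$.

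**Lemma 5.1** *Let $\Phi$ be a random $a\times D$ matrix with $0.99I\preceq\mathbf E\Phi^\top\Phi\preceq I$. Let $Z$ be a finite $0.01$-net, in operator norm, of the orthogonal group of $\mathbb R^a$. For $x=(y,z)\in\mathbb R^D\times\mathbb R^D$, put*

$$v(x)=\tfrac12\,\mathbf E\min_{O\in Z}|\Phi y-O\Phi z|^2 .$$

*If polynomials $q_1,\dots,q_N$ of degree at most two satisfy $|\min_jq_j-v|\le(1+|x|^2)/10$ everywhere, then $\log N\ge D/100$.*

PROOF. Replace $x$ by $sx$, divide by $s^2$, and let $s\to\infty$. This leaves the homogeneous parts of the $q_j$, with error at most $|x|^2/10$. Adding $|x|^2/10$ to each of them gives symmetric matrices $X_j$ with

$$v(x)\le\min_jx^\top X_jx\le v(x)+|x|^2/5.\tag{11}$$

Each $X_j$ is positive semidefinite. Setting $z=0$ or $y=0$ shows that both of its diagonal blocks dominate $0.495I$.

Write $X_j=[B_1\ B_2]^\top[B_1\ B_2]$. Then $B_iB_i^\top\succeq0.495\,\Pi_i$, where $\Pi_i$ is the projection, of rank $D$, onto the range of $B_i$. The eigenvalues of $\Pi_1+\Pi_2$ lie in $[0,2]$ and sum to $2D$. By concavity of the logarithm,

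$$\det(I+X_j/4)=\det\big(I+(B_1B_1^\top+B_2B_2^\top)/4\big)\ge1.2475^D.\tag{12}$$

Let $x$ be centered Gaussian with covariance $I/D$, independent of $\Phi$. If $s_i$ are the singular values of $\Phi$, then $\|\Phi\|_2(\sum_i s_i^2g_i^2)^{1/2}\ge\sum_i s_i^2|g_i|$ for all real $g_i$. Consequently

$$\mathbf E_y|\Phi y|\ge\sqrt{2/(\pi D)}\,\|\Phi\|_2 .$$

The choice of $Z$ gives $\max_{O\in Z}\langle\Phi y,O\Phi z\rangle\ge0.99|\Phi y||\Phi z|$. It follows that

$$\mathbf Ev(x)\le\Big(1-\frac{1.98}{\pi}\Big)\frac{\mathbf E\|\Phi\|_2^2}{D}\le0.37 .$$

By (11), $\mathbf E\min_jx^\top X_jx\le0.77$. Jensen's inequality and (12) now give

$$e^{-0.77D/8}\le\sum_j\mathbf Ee^{-Dx^\top X_jx/8}=\sum_j\det(I+X_j/4)^{-1/2}\le N\cdot1.2475^{-D/2}.$$

Since $\frac12\log1.2475-0.77/8>0.01$, the result follows. $\square$

Suppose now that $C\doteq C(A)>0$. Let $\rho$ attain the maximum in (4), and put $H=H(\rho)$ and $H'=H-C$. For $\omega\in W^b$, let $A_\omega=A(w_1)\otimes\cdots\otimes A(w_b)$.

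**Lemma 5.2** *Given $\delta>0$, there are $c_1$ and $b_0$ such that the following holds for every $b\ge b_0$. There are a subspace $L_b\subset(\mathbb R^d)^{\otimes b}$ of dimension at least $e^{b(H-\delta)}$, and orthogonal projections $\Pi_\omega$ of rank at most $e^{b(H'+\delta)}$, such that*

$$\mathbf E|\Pi_\omega A_\omega y|^2\ge(1-c_1/b)|y|^2\qquad\forall y\in L_b .$$

PROOF. Let $\Pi_\omega$ be the spectral projection of $\rho_{w_1}\otimes\cdots\otimes\rho_{w_b}$ for eigenvalues at least $e^{-b(H'+\delta)}$. This matrix has trace one, which gives the rank bound. Put

$$G=I-\mathbf E[A_\omega^\top\Pi_\omega A_\omega]\succeq0 .$$

Let $s_{w,i}$ be the eigenvalues of $\rho_w$, and give the pair $(w,i)$ probability $p(w)\lambda_ws_{w,i}$. The random variable $-\log s_{w,i}$ has mean $H'$ and finite variance. The quantity $\operatorname{tr}(G\rho^{\otimes b})$ is exactly the probability that $b$ independent copies sum to more than $b(H'+\delta)$. By Chebyshev's inequality it is at most $c_1/(2b)$, for some $c_1>0$.

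Let $L_b$ be the spectral subspace of $G$ for $[0,c_1/b]$. The claimed inequality holds on $L_b$. By Markov's inequality, $\rho^{\otimes b}$ gives mass at least $1/2$ to $L_b$. By the law of large numbers, the eigenvalues of $\rho^{\otimes b}$ exceeding $e^{-b(H-\delta/2)}$ sum to at most $1/4$ for large $b$. Thus

$$\tfrac12\le\tfrac14+e^{-b(H-\delta/2)}\dim L_b,$$

which gives the dimension bound for large $b$. $\square$

We now obtain the main result.

**Theorem 5.3** *Let $A$ be a finite noise model and let $0<\varepsilon\le1/10$. Let $N_T$ be the supremum of $N(\varepsilon)$ over the problems driven by $A$ with horizon $T$ and $n,K\le e^{T^2}$. Then*

$$\lim_{T\to\infty}\frac1T\log\log(3N_T)=C(A).$$

*The same holds with $N(\varepsilon)$ replaced by $\overline N(\varepsilon)$, or by the length of the list $\mathcal L_0$ of Theorem 4.2.*

The factor $3$ only keeps the double logarithm positive.

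PROOF. Given $\delta>0$, Lemma 3.1(b),(c) provides $\alpha>1$ such that $C_\alpha(A_t^m)\le C+\delta$ in every problem driven by $A$. In Theorems 4.1 and 4.2, the logarithm of the size is then at most $e^{(C+\delta)T}$ times a polynomial in $T$. This proves the upper bounds. Since $N(\varepsilon)$ is the smallest of the three quantities, it remains to bound it from below when $C>0$.

We first chain the compressions of Lemma 5.2. Fix $0<\delta<C/3$, and put $\theta=(H-\delta)/(H'+\delta)>1$. Enlarge $b_0$ so that

$$\lceil b/\theta\rceil\le b/\sqrt\theta\quad\text{for }b\ge b_0,\qquad\frac{c_1}{b_0(1-\theta^{-1/2})}\le0.01 .$$

For large $T$, define block lengths

$$b_1=\lfloor(1-1/\theta)T-\sqrt T\rfloor,\qquad b_{j+1}=\lceil b_j/\theta\rceil,$$

and let $J$ be the last index with $b_J\ge b_0$. Then $J=O(\log T)$ and $\sum_{j\le J}c_1/b_j\le0.01$. Since $b_j\le b_1\theta^{1-j}+\theta/(\theta-1)$, we also have $\sum_{j\le J}b_j\le T$ for large $T$.

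The projections of block $j$ have rank at most

$$e^{b_j(H'+\delta)}\le e^{b_{j+1}(H-\delta)}.$$

For $j<J$, each of their ranges therefore embeds isometrically in $L_{b_{j+1}}$. For $j=J$, each embeds in $\mathbb R^a$, where $a=\lceil e^{b_0(H-\delta)}\rceil$ does not depend on $T$.

Compose the maps $\Pi_\omega A_\omega$ and these embeddings, using independent noise in each block. The result is a random map $\Phi:L_{b_1}\to\mathbb R^a$ with

$$0.99I\preceq\prod_{j\le J}(1-c_1/b_j)\,I\preceq\mathbf E\Phi^\top\Phi\preceq I.\tag{13}$$

As $(1-1/\theta)(H-\delta)=C-2\delta$, the dimension $D$ of $L_{b_1}$ is at least $e^{(C-3\delta)T}$ for large $T$.

Next we realize $\Phi$ one time step at a time. Let $X=(\mathbb R^d)^{\otimes(T+1)}$, and identify $(\mathbb R^d)^{\otimes b}$ with a subspace of $X$ by appending copies of $e_1$. Since $C>0$ forces $d\ge2$, for large $T$ we may also identify $\mathbb R^a$ with a subspace of $e_1\otimes(\mathbb R^d)^{\otimes T}$. At time $t$, apply $A(w_t)$ to the first factor, and then the following contraction $R_t(w_0,\dots,w_t)$ of $X$.

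- Within a block of length $b$, $R_t$ cyclically shifts the first $b$ factors, so that the block as a whole applies $A_\omega$.
- At the last step of a block, the shift is followed by $\Pi_\omega$ and the embedding, extended by zero.
- After the last block, $R_t$ acts orthogonally on the first factor and takes $A(w_t)e_1$ to $|A(w_t)e_1|\,e_1$.

Steps of the last kind multiply $\Phi$ by independent scalars of mean square one, so they preserve (13).

To remove the dependence on the past, store the past in the state. Let $\mathcal H$ be the set of words over $W$ of length at most $T$, and take the state space $X\otimes\mathbb R^2\otimes\mathbb R^{\mathcal H}$. For $u\in X\otimes\mathbb R^2$ and a word $h$ of length $t$, set

$$U_t(w)(u\otimes e_h)=\big((R_t(h,w)\otimes I)u\big)\otimes e_{hw}.$$

Let $U_t(w)$ vanish on words of other lengths. This is a contraction.

There are no costs or choices before time $T$. Let $\mathcal M_T$ be the net $Z$ of Lemma 5.1, and give $O\in Z$ the terminal cost $\frac12\sum_h|y_h-Oz_h|^2$. Here $y_h$ and $z_h$ are the projections onto $\mathbb R^a$ of the two $X$-components at $h$. This form has norm at most one.

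The resulting problem is driven by $A$. It has $n=e^{O(T)}$, and $K=\#Z$ does not depend on $T$. On states with the empty word and both components in $L_{b_1}$, its value is the function $v$ of Lemma 5.1. Hence $\log N(\varepsilon)\ge e^{(C-3\delta)T}/100$. Let $\delta\downarrow0$. $\square$

The dimension must grow with $T$ in any such example, since a volume argument gives $\overline N(\varepsilon)\le(3/\varepsilon)^{n^2}$.

The remaining factors in (10) are also necessary, jointly, and even when $\Gamma=1$.

**Theorem 5.4** *Let $0<\varepsilon\le1/15$ and $k=\lfloor1/(200\varepsilon^2)\rfloor$. Let $L\ge1$ and $q\ge2$ be integers. There is a problem with $T=1$, $K=2^L$, $n=2Lkq$ and orthogonal coefficient matrices, satisfying (A.2), for which*

$$\log N(\varepsilon)\ge\frac{Lk}{72}\log q-Lk\log2-\log72 .$$

*For large $q$, this is at least an absolute constant times $\varepsilon^{-2}\log K\log n$.*

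PROOF. Write $[k]=\{1,\dots,k\}$. The state is $(y,z)$, with both parts indexed by $[L]\times[k]\times[q]$. Let $I_g$ be the set of indices with first entry $g$. The noise multiplies each $z_i$ by an independent uniform sign $w_i$. The terminal control $\sigma\in\{\pm1\}^L$ costs $\frac12\sum_g\sum_{i\in I_g}(y_i-\sigma_gz_i)^2$. Then

$$V(y,y)=|y|^2-\varphi(y),\qquad\varphi(y)=\sum_g\mathbf E\Big|\sum_{i\in I_g}w_iy_i^2\Big|\le\Big(L\sum_iy_i^4\Big)^{1/2}.$$

Scaling as in Lemma 5.1 gives $N(\varepsilon)$ quadratic forms $\psi_j$ with $|\max_j\psi_j-\varphi|\le2\varepsilon|y|^2$.

For a word $s\in[q]^{[L]\times[k]}$, let $y^s$ be the unit vector equal to $(Lk)^{-1/2}$ at the indices $(g,l,s_{g,l})$. A sum of $k$ independent signs has variance $k$ and fourth moment at most $3k^2$. By Hölder's inequality its mean absolute value is at least $\sqrt{k/3}$. Thus $\varphi(y^s)\ge(3k)^{-1/2}$.

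At most $2^{Lk}q^{Lk-Lk/72}$ words agree with a given word in $Lk/72$ or more places. A greedy choice therefore yields at least $2^{-Lk}q^{Lk/72}$ words that pairwise agree in fewer than $Lk/72$ places. It suffices to show that no $\psi_j$ attains the maximum at $72$ of the corresponding vectors.

Suppose that one does. Let $y=72^{-1/2}\sum\pm y^s$, summed over those $72$ words with independent uniform signs. Then $\mathbf E|y|^2=1$ and $\mathbf E\psi_j(y)\ge(3k)^{-1/2}-2\varepsilon$. If $\nu_i$ of the words use index $i$, then

$$\mathbf Ey_i^4\le\frac{3\nu_i^2}{(72Lk)^2},\qquad\sum_i\nu_i^2\le144Lk .$$

So $\mathbf E\varphi(y)\le(12k)^{-1/2}$. From $\psi_j\le\varphi+2\varepsilon|y|^2$ we obtain $4\varepsilon\ge(12k)^{-1/2}$, contrary to the choice of $k$. $\square$

## 6 Affine Forms

The sensing problems that motivated [16] lead to affine forms on the probability simplex in $\mathbb R^n$. Let $W$ be finite, with uniform law $p$. Keep the dynamics (1), now with entrywise nonnegative $n\times n$ matrices whose column sums $\lambda_{t,i}^m(w)$ have mean one. Replace the payoff by

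$$\mathbf E\sum_{t=0}^Tb_t^{\mu_t}\cdot\xi_t,\qquad|b_t^m|_\infty\le\beta_t,\qquad\sum_t\beta_t\le1 .$$

Then $V(x)=\min_\mu b^\mu\cdot x$ for suitable vectors $b^\mu$.

This is a partially observed Markov decision problem in unnormalized form. The number $p(w)A_t^m(w)_{ji}$ is the probability of moving from hidden state $i$ to $j$ and observing $w$. The usual count of the vectors $b^\mu$ is again doubly exponential, with base $\#W$ [18].

Fix a channel $\Lambda(w|u)$ with finitely many inputs, and let $C(\Lambda)$ be its Shannon capacity. We say that the problem *uses the sensor $\Lambda$* if every observation law $p\lambda_{t,i}^m$ is one of the $\Lambda(\cdot|u)$.

We need two standard facts [9]. First,

$$C(\Lambda)=\inf_R\max_u\sum_w\Lambda(w|u)\log\frac{\Lambda(w|u)}{R(w)},\tag{14}$$

where $R$ ranges over positive probability vectors. Second, for $0<c<C(\Lambda)$ and large $T$, there is a code of length $T$ with at least $e^{cT}$ words and average decoding error at most $0.01$.

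**Theorem 6.1** *Let $0<\varepsilon\le1/10$. Consider the problems that use the sensor $\Lambda$ and have horizon $T$ and $n,K\le e^{T^2}$. Let $N_T$ be the worst-case number of affine functions whose minimum can approximate $V$ within $\varepsilon$ on the simplex. Then*

$$\lim_{T\to\infty}\frac1T\log\log(3N_T)=C(\Lambda).$$

PROOF. For the upper bound, form a quadratic problem whose coordinates at time $t$ are the hidden paths $(i_0,\dots,i_t)$. Set

$$\widehat A_t^m(w)\,e_{(i_0,\dots,i_t)}=\sum_j\sqrt{A_t^m(w)_{ji_t}}\;e_{(i_0,\dots,i_t,j)},$$

and let $Q_t^m$ be diagonal with entries $(b_t^m)_{i_t}$. The initial dimension is $n$, and $P^\mu=\operatorname{diag}(b^\mu)$. An $\varepsilon$-net of $\mathcal P$ therefore approximates $V$ within $\varepsilon$ on the simplex.

The matrix $\widehat A^\top\widehat A$ is diagonal with entries $\lambda_{t,i_t}^m(w)$. So (A.1) holds, and Lemma 3.1(a) with $r=R/p$ gives

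$$C_\alpha(\widehat A_t^m)\le\max_u\frac1{\alpha-1}\log\sum_w\Lambda(w|u)^\alpha R(w)^{1-\alpha}.$$

By (14), the right side can be made smaller than $C(\Lambda)+\delta$ by choosing $R$ and then taking $\alpha$ near one. Theorem 4.1 gives the upper bound.

For the lower bound, we may assume $C(\Lambda)>0$. Take a code as above, with $D\ge e^{cT}$ words. The hidden state is a constant pair $(j,s)\in[D]\times\{0,1\}$. At successive times the sensor receives the successive letters of word $j$. The only decision is a final guess of $s$, which costs one if wrong.

For $\sigma\in\{0,1\}^D$, let $x^\sigma$ be uniform on the pairs $(j,\sigma_j)$. Decoding $j$ shows that $V(x^\sigma)\le0.01$. If $\sigma$ and $\sigma'$ differ in $l$ places, the value at the midpoint of $x^\sigma$ and $x^{\sigma'}$ is at least $l/(2D)$. This is because, at those places, the bit is uniform and independent of the observations.

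Suppose one affine function attains the approximating minimum at both $x^\sigma$ and $x^{\sigma'}$. Evaluating it at the midpoint gives $l/(2D)\le0.01+2\varepsilon$, so $l\le0.42D$. By Hoeffding's inequality, a Hamming ball of this radius holds a fraction at most $e^{-0.0128D}$ of all $\sigma$. Hence $\log N_T\ge e^{cT}/100$. Let $c\uparrow C(\Lambda)$. $\square$

## 7 Simple Examples

**Binary noise.** Let $w$ be a uniform sign, let $0\le s\le1$, and take $A(w)=\operatorname{diag}(\sqrt{1+sw},\sqrt{1-sw})$. The concave function $\gamma$ is invariant under sign changes and under exchange of the coordinates, so it is largest at $I/2$. Thus

$$C(A)=\tfrac12\big[(1+s)\log(1+s)+(1-s)\log(1-s)\big].$$

For $s=0.1$, the logarithm of the unpruned count grows like $2^T$. In the class of Theorem 5.3, pruning lowers the base to $e^{C(A)}\approx1.005$, and no choice of quadratics lowers it further.

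**Diffusions with state-dependent volatility.** Consider an Euler scheme on the unit time interval, with step $h=1/T$, at most $M$ controls per step, and costs satisfying (A.2). Suppose that each coefficient has the form

$$A=I+hF+\sqrt h\sum_jg_jG_j,\qquad\|F\|\le1,\quad\sum_jG_j^\top G_j\preceq I,\quad\sum_jG_jG_j^\top\preceq I.\tag{15}$$

The $g_j$ are independent standard normal variables, of any finite number. Then $\|\mathbf EA^\top A\|\le(1+h)^3$.

In the expansion of $\mathbf E(A^\top A)^2$, the terms of odd order in the noise vanish. We bound the others using

$$\Big\|\sum_jB_jXB_j'\Big\|\le\|X\|\,\Big\|\sum_jB_jB_j^\top\Big\|^{1/2}\Big\|\sum_jB_j'^\top B_j'\Big\|^{1/2}.$$

Each of the six second-order terms has norm at most $h(1+h)^2$. Each of the three Gaussian pairings in the fourth-order term has norm at most $h^2$; for the crossing pairing, use the family $G_j^\top G_k$ on both sides. Hence

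$$\|\mathbf E(A^\top A)^2\|\le(1+h)^4+6h(1+h)^2+3h^2\le e^{10h}.$$

Dividing $A$ by $(1+h)^{3/2}$ gives (A.1) and $C_2\le10h$, and rescales the costs by at most $e^3$. By Theorem 4.1, for $0<\varepsilon\le1$ the value function of the scheme is approximated within $\varepsilon|x|^2$ by at most

$$2\,(4n)^{c_0\varepsilon^{-4}T\log M}$$

forms of its expansion, where $c_0$ is an absolute constant. The count is singly exponential in the number of steps, as in the deterministic case, although the noise is continuous.

The last condition in (15) cannot be dropped. Take the state $(y,y_0,z,z_0)$, with $y,z\in\mathbb R^D$ and $y_0,z_0\in\mathbb R$. Let $F=0$, and let $G_j$ send this state to $(0,y_j,0,z_j)$. Then $\sum_jG_j^\top G_j\preceq I$. Starting from $y_0=z_0=0$, the terminal values are $y_0=g\cdot y$ and $z_0=g\cdot z$, with $g$ standard normal in $\mathbb R^D$. Take the terminal cost $\min_\pm\frac12(y_0\pm z_0)^2$ and no running cost. Lemma 5.1, with $\Phi=g^\top$, shows that accuracy $1/10$ requires at least $e^{D/100}$ quadratics in dimension $2D+2$.
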